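# A SIZE-INDEPENDENT AUGMENTATION PARAMETER FOR THE WEIGHTED TCHEBYCHEFF PROGRAM

Claude

*Autonomous unpublished manuscript*

On a finite feasible region, the augmented weighted Tchebycheff program generates exactly the nondominated set if its parameter ρ is small enough for the instance at hand. We show that a single ρ serves all bounded integer linear programs with k objectives, m constraints other than variable bounds, and integer coefficients of absolute value at most Δ, provided the ideal vector is offset by at least the range of the nondominated set. The number of variables, their bounds and the right-hand side play no part. With r = m + k − 1 fixed, the best such ρ has order $\Delta^{-r}$. By the Euclidean Steinitz theorem of a recent preprint, it is $(\Theta(\Delta\sqrt r))^{-r}$ uniformly in k, m and Δ ≥ 2. The same ρ is valid for linear programs, where the formula of Steuer and Choo is shown to fail, and for two classes of separable nonlinear discrete programs. For mixed-integer linear programs with integer variable bounds, no ρ need be exact, but we bound the additive error independently of problem size.

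*Key words:* Multiple Objective Programming, Tchebycheff Metrics, Bounded Trade-offs, Integer Programming, Steinitz Lemma.

## 1. Introduction

This paper determines how small the augmentation parameter has to be when the augmented weighted Tchebycheff method is applied to

$$\max\ \{f_1(x)=z_1\},\ \dots,\ \max\ \{f_k(x)=z_k\},\qquad \text{s.t. } x\in S .$$

Throughout, $k\ge2$, and the set $Z=f(S)$ of criterion vectors is nonempty and compact.

A vector $\bar z\in Z$ is *nondominated* if no other $z\in Z$ satisfies $z\ge\bar z$, and $N$ is the set of such vectors. We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $d^-$ for the vector with components $\max\{0,-d_i\}$.

Steuer and Choo [14, Theorem 3.7 and Corollary 3.9] proved that for finite $Z$ some $\rho>0$ makes the augmented program return only members of $N$, and each of them uniquely for suitable weights. Their $\rho$ is a minimum over pairs of criterion vectors, so it is known only once the problem is solved. For integer-valued objectives, values computable in advance were given by Dächert, Gorski and Klamroth [4] for $k=2$, and by Holzmann and Smith [9] for a variant of the program with any $k$. These depend on the range of the objective values and tend to zero as it grows. This matters in practice, because a dominated vector may be only $\rho$ worse than the optimum and so fall within the solver's tolerance.

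We replace the range by a quantity that does not grow with the problem. Consider bounded programs with linear objectives, $m$ linear constraints other than variable bounds, and integer objective and constraint coefficients of absolute value at most $\Delta$. Put $r=m+k-1$. Suppose the ideal vector is offset by at least the range of $N$; smaller offsets cost an explicit factor.

(i) If the variables are all integer or all continuous, the conclusion of Steuer and Choo holds whenever
$$0<\rho\le \frac{2}{k^3\,\Delta\,(2(r-1)\Delta+1)^{r-1}}$$
(Theorems 3.5 and 4.2). Theorem 3.5 also covers certain separable nonlinear programs and integer network flows.

(ii) For $\Delta\ge2$, every $\rho>2\,(8/(\Delta\sqrt r))^r$ loses a nondominated vector of some 0–1 program, whatever the weights (Theorem 5.2). Thus the exponent of $\Delta$ in (i) is optimal. With the theorem of the preprint [13], the bounds match in all parameters, up to an absolute constant in the base (Corollary 5.3).

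(iii) For mixed-integer programs with integer variable bounds, small $\rho$ recovers every nondominated vector up to an additive error proportional to $\rho$ and independent of problem size. For $\Delta\ge 2$, the dependence of this error on $\Delta$ is optimal (Theorems 4.3 and 5.2).

The link between augmentation and bounded trade-offs in the sense of Geoffrion [6] is due to Wierzbicki [15] and Kaliszewski [10, 11]. That some size-independent bound exists in the linear case can be extracted from the sensitivity theory of Cook et al. [3] and Eisenbrand and Weismantel [5], although we have not seen this applied to $\rho$. From [5] we take the use of the Steinitz lemma and the treatment of fractional remainders. With $k-1$ objectives regarded as constraints, the estimates of objective values in [5] have order $\Delta^{r+1}$. The new step, which reaches the true order $\Delta^r$, is Lemma 3.4. Our Euclidean volume estimate follows one made for zero-sum sequences in [12]. The lower bound adapts the construction of Håstad [8] and Alon and Vũ [1] to entries of size $\Delta$; for related sensitivity examples see [2].

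Section 2 reduces the choice of $\rho$ to a bound on trade-offs. Section 3 proves the bound in the discrete case, and Section 4 turns to polyhedral and mixed-integer regions. Lower bounds are in Section 5, a numerical illustration is in Section 6, and Section 7 concludes.

## 2. The augmented program and bounded trade-offs

Fix an *offset* $\epsilon>0$. Define the *ideal criterion vector* $z^*$ and the *range* $R$ by

$$z_i^*=\max_{z\in Z}z_i+\epsilon,\qquad R=\max_i\Big(\max_{z\in Z}z_i-\inf_{z\in N}z_i\Big).$$

For $\rho>0$ and $\lambda\in\bar\Lambda=\{\lambda\ge0\mid e^T\lambda=1\}$, the *augmented weighted Tchebycheff program* minimizes over $Z$ the function

$$F_\lambda(z)=\max_i\lambda_i(z_i^*-z_i)+\rho\,e^T(z^*-z).\tag{2.1}$$

Passing to a dominating vector strictly lowers $F_\lambda$, so all minimizers are nondominated. As in [14], we associate with $\bar z\in N$ the weights

$$\bar\lambda_i=\frac1{z_i^*-\bar z_i}\Big[\sum_{j=1}^k\frac1{z_j^*-\bar z_j}\Big]^{-1}.\tag{2.2}$$

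Call $\rho$ *exact* if every $\bar z\in N$ is the unique minimizer of $F_{\bar\lambda}$.

Since $\epsilon\le z_i^*-\bar z_i\le\epsilon+R$, each $\bar\lambda_i$ is at least

$$\mu=\frac{\epsilon}{k(\epsilon+R)} .$$

If $\epsilon\ge R$, then $\mu\ge1/(2k)$.

Let $L(d)=\max_jd_j^-$. For all $\lambda\in\bar\Lambda$, $z$ and $d$,

$$F_\lambda(z+d)-F_\lambda(z)\le L(d)-\rho\,e^Td.\tag{2.3}$$

If $\bar z\in N$ and $\bar z+d\in Z$, then $d$ is zero or has a negative component. The $k$ products $\bar\lambda_i(z_i^*-\bar z_i)$ are equal, so

$$F_{\bar\lambda}(\bar z+d)-F_{\bar\lambda}(\bar z)\ge\mu L(d)-\rho\,e^Td.\tag{2.4}$$

We say that *trade-offs are bounded by* $\tau>0$ if

$$d_i\le\tau\,e^Td^-\quad(1\le i\le k)\qquad\text{whenever }\bar z\in N\text{ and }\bar z+d\in Z.\tag{2.5}$$

**Lemma 2.6.** *Let trade-offs be bounded by $\tau$. If $\bar z\in N$, $\bar z+d\in Z$ and $d\ne0$, then $e^Td<\tfrac14k^2\tau L(d)$. Every $\rho$ with $0<\rho\le4\mu/(k^2\tau)$ is exact.*

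**Proof.** Let $d$ have $p$ positive and $q\ge1$ negative components. By (2.5), $e^Td<p\,\tau\,qL(d)$, and $pq\le k^2/4$. Hence the right side of (2.4) is positive. ∎

If $Z\subset\mathbb Z^k$ and $R\ge1$, then (2.5) holds with $\tau=R$, since a gain is at most $R$ and a nonzero loss is at least 1. This is the estimate based on the range, which we now improve.

## 3. Size-independent theory for the discrete case

Let $m\ge0$ and $\Delta\ge1$ be integers, and let $r=m+k-1$. A family of vectors may contain repetitions. A program with finite $Z\subset\mathbb Z^k$ is *$(m,\Delta)$-decomposable* if for all $\bar x,x\in S$ there is a finite family in $\mathbb Z^m\times\mathbb Z^k$, with entries of absolute value at most $\Delta$, such that

(D1) the family has sum $(0,f(x)-f(\bar x))$;

(D2) whenever a subfamily has sum $(0,c)$, some $x'\in S$ satisfies $f(x')\ge f(\bar x)+c$.

Below, $\lesseqqgtr$ allows each row to be an equation or an inequality.

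**Lemma 3.1.** *The programs in* (a) *and* (b) *are $(m,\Delta)$-decomposable.*

(a) *$S=\{x\in\mathbb Z^n\mid Ax\lesseqqgtr b,\ l\le x\le u\}$ and $f(x)=Cx$, where $A$ has $m$ rows, and $A$ and $C$ are integer matrices with entries of absolute value at most $\Delta$. More generally, $f_i(x)=\sum_jf_{ij}(x_j)$, where each $f_{ij}$ is concave and integer-valued on the integers of $[l_j,u_j]$, with consecutive values differing by at most $\Delta$.*

(b) *$S=\{x\in X_1\times\dots\times X_n\mid\sum_jg^j(x_j)\lesseqqgtr b\}$ and $f(x)=\sum_jf^j(x_j)$. Here the $X_j$ are arbitrary finite sets, and each component of $g^j:X_j\to\mathbb Z^m$ and $f^j:X_j\to\mathbb Z^k$ varies by at most $\Delta$ over $X_j$.*

(c) *An integer flow problem on $p$ nodes, with arbitrary supplies, finite capacities and integer objective coefficients of absolute value at most $\gamma\ge 1$, is $(0,p\gamma)$-decomposable.*

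**Proof.** (a) Move each variable from $\bar x_j$ to $x_j$ in unit steps. For each step, take the vector of the changes in $Ax$ and $f(x)$. For each row $t$, with $\delta_t=(Ax-A\bar x)_t$, add $|\delta_t|$ copies of $(-\operatorname{sign}(\delta_t)e_t,0)$. Then (D1) holds.

Given a subfamily with sum $(0,c)$, obtain $x'$ by moving each $\bar x_j$ toward $x_j$ by as many steps as the subfamily contains for that variable. Componentwise, $x'$ lies between $\bar x$ and $x$, and $Ax'$ lies between $A\bar x$ and $Ax$. Thus $x'\in S$. By concavity, the increments of each $f_{ij}$ along the path are nonincreasing. Hence $f(x')\ge f(\bar x)+c$, with equality in the linear case.

(b) Argue as in (a), with a single step from $\bar x_j$ to $x_j$ for each $j$.

(c) The difference of two integer flows is a sum of unit circulations on simple cycles, each agreeing in sign with the difference on every arc it uses. Any subset of them can be added to the first flow, and each changes an objective by at most $p\gamma$. ∎

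We use two forms of the Steinitz lemma.

(S1) (Grinberg and Sevast'yanov [7].) In a normed space of dimension $n$, every finite family of vectors of norm at most 1 with sum zero can be ordered so that all partial sums have norm at most $n$.

(S2) (Preprint [13].) There is an absolute constant $\sigma$ such that, for the Euclidean norm, the bound $n$ can be replaced by $\sigma\sqrt n$.

With $\kappa=6\sigma+3$, let

$$\tau_1=\Delta\,\big(2(r-1)\Delta+1\big)^{r-1},\qquad\tau_2=\Delta\,\big(\kappa\Delta\sqrt r\big)^{r-1}.\tag{3.2}$$

From here on, $\tau$ denotes either of these numbers. Only the statements with $\tau=\tau_2$ depend on (S2).

**Lemma 3.3.** *Let $\ell\in\mathbb Z^r\setminus\{0\}$, and let a finite family in $[-\Delta,\Delta]^r$ have its sum on the line $\mathbb R\ell$. Then the family can be ordered so that its partial sums lie in a set $Y$ with the following property: no translate of $Y$ contains more than $(\tau/\Delta)\|\ell\|_1$ integer points that are pairwise incongruent modulo $\mathbb Z\ell$.*

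**Proof.** For $r=1$, take $Y=\mathbb R$; there are $|\ell|$ classes and $\tau=\Delta$. Let $r\ge2$. Let $P$ be the orthogonal projection onto $\ell^\perp$ and let $Q=[-\frac12,\frac12]^r$. We take $Y=P^{-1}(K)$ for a compact convex $K\subset\ell^\perp$ chosen below.

Suppose a translate of $Y$ contains $H$ pairwise incongruent integer points. Consider the unit cubes centered at these points and at their translates by $\mathbb Z\ell$. They have disjoint interiors and lie in a translate of the cylinder $P^{-1}(K+PQ)$. A section of this cylinder of length $\|\ell\|_2$ meets the translates of each of the $H$ cubes in total volume 1. Therefore

$$H\le\|\ell\|_2\operatorname{vol}_{r-1}(K+PQ).$$

*Case 1: $\tau=\tau_1$.* The projected vectors sum to zero. Apply (S1) in $\ell^\perp$ with unit ball $2\Delta PQ$. We may then take $K=2(r-1)\Delta PQ$, so that $K+PQ=(2(r-1)\Delta+1)PQ$. The projection of the unit cube has volume $\|\ell\|_1/\|\ell\|_2$, and the bound follows.

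*Case 2: $\tau=\tau_2$.* The projected vectors have length at most $\Delta\sqrt r$. By (S2), we may take for $K$ the ball of radius $\sigma r\Delta$. Then $K+PQ$ lies in the ball of radius $(\sigma+\frac12)r\Delta$. The unit ball of $\mathbb R^n$ has volume at most $(18/n)^{n/2}$, and $r^2/(r-1)\le2r$. Thus $\operatorname{vol}_{r-1}(K+PQ)\le(\kappa\Delta\sqrt r)^{r-1}$. Finally, $\|\ell\|_2\le\|\ell\|_1$. ∎

Call a subfamily *improving* if its sum is $(0,c)$ with $c\ge0$ and $c\ne0$.

**Lemma 3.4.** *Let a finite family in $\mathbb Z^m\times\mathbb Z^k$ have sum $(0,d)$ and no improving subfamily.*

(a) *If all entries have absolute value at most $\Delta$, then $d_i\le\tau\,e^Td^-$ for all $i$.*

(b) *Suppose this bound on the entries holds for all vectors but one, whose entries have absolute value at most $s\Delta$ for an integer $s\ge1$. Then $d_i\le2s\tau\,e^Td^-$ for all $i$.*

**Proof.** Fix $i$ with $G=d_i>0$. For each $j\ne i$ with $d_j>0$, append $d_j$ copies of $(0,-e_j)$. This creates no improving subfamily, since deleting the new vectors from an improving subfamily leaves it improving. The sum is now $(0,Ge_i-d^-)$. We have $d^-\ne0$, for otherwise the whole family would be improving.

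Call the coordinate of objective $i$ the *height* of a vector, and call the remaining $r$ coordinates its *base*. The bases sum to $-\ell$, where $\ell$ is the base of $(0,d^-)$. Note that $\|\ell\|_1=e^Td^-$.

Take any ordering of the family. A partial sum is a *record* if it is the empty sum or is strictly higher than all earlier partial sums. Let $H$ be the number of records of height less than $G$. We claim that the bases of these $H$ records are pairwise incongruent modulo $\mathbb Z\ell$.

Suppose instead that two of them, the later minus the earlier, differ by $q\ell$ in the base, with $q\in\mathbb Z$. Their heights differ by some $g$ with $0<g<G$. If $q\ge0$, the vectors between the two records have sum

$$(0,\ g\,e_i+q\,d^-).$$

If $q\le-1$, the other vectors of the family have sum

$$(0,\ (G-g)\,e_i+(-1-q)\,d^-).$$

Either way we have an improving subfamily. This proves the claim.

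(a) Order the family by applying Lemma 3.3 to the bases. By the claim, $H\le(\tau/\Delta)e^Td^-$. Each record is at most $\Delta$ higher than the preceding one, and record number $H+1$ has height at least $G$. Thus $G\le H\Delta\le\tau\,e^Td^-$.

(b) Let $v$ be the base of the exceptional vector. Replace $v$ by $s$ copies of $v/s$ and order the bases by Lemma 3.3. Then delete these copies and place the exceptional vector last. Every partial sum other than the total now has its base in one of the sets $Y-(j/s)v$, $0\le j\le s$. The total has height $G$, so it is not among the $H$ records. Hence $H\le(s+1)(\tau/\Delta)e^Td^-$. Only the last step can raise the height by more than $\Delta$, so

$$G\le(H-1)\Delta+s\Delta\le(s+1)\tau\,e^Td^-+(s-1)\Delta\le2s\tau\,e^Td^-.$$

The last inequality uses $\tau\ge\Delta$ and $e^Td^-\ge1$. ∎

**Theorem 3.5.** *In an $(m,\Delta)$-decomposable program, trade-offs are bounded by $\tau$. Let*

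$$0<\rho\le\frac{4\epsilon}{k^3(\epsilon+R)\,\tau}.$$

*Then $\bar z\in N$ if and only if $\bar z$ minimizes the augmented weighted Tchebycheff program for some $\lambda\in\bar\Lambda$. Each $\bar z\in N$ is the unique minimizer for the weights* (2.2). *In particular, if $\epsilon\ge R$, these conclusions hold whenever*

$$0<\rho\le\frac{2}{k^3\tau},$$

*a condition that involves only $k$, $m$ and $\Delta$.*

**Proof.** Let $f(\bar x)\in N$ and $x\in S$. The family in (D1) has no improving subfamily, by (D2). Lemma 3.4(a) therefore gives (2.5), and Lemma 2.6 shows that $\rho$ is exact. That every minimizer is nondominated was noted after (2.1). ∎

Any upper bound on $R$, such as one computed from the variable bounds, can serve as $\epsilon$. Also, $\tau$ may be replaced by $R$ whenever $1\le R<\tau$, so nothing is lost against the estimate based on the range. With the modified metric of Kaliszewski [10], the offset is immaterial.

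**Corollary 3.6.** *Let the program be $(m,\Delta)$-decomposable, let $\epsilon>0$ be arbitrary, and let $0<\rho\le4/(k^2\tau)$. Then for every $\lambda\in\bar\Lambda$ the minimizers over $Z$ of*

$$\max_i\lambda_i\big[(z_i^*-z_i)+\rho\,e^T(z^*-z)\big]$$

*are nondominated, and each $\bar z\in N$ is the unique minimizer for some $\lambda\in\bar\Lambda$.*

**Proof.** The brackets are positive, and all of them strictly decrease on passing to a dominating vector. This gives the first assertion. Given $\bar z\in N$, choose $\lambda$ so that the $k$ products are equal at $\bar z$. Let $\bar z+d\in Z$ with $d\ne0$, and let $d_j=-L(d)$. The $j$th bracket increases by $L(d)-\rho\,e^Td$, which is positive by Theorem 3.5 and Lemma 2.6. ∎

## 4. Polyhedral and mixed-integer feasible regions

For polyhedral $S$, Corollaries 4.1 and 4.4 of [14] compute $\rho$ from the images $z^j$ of the extreme points alone. Their value is one half of the least ratio

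$$\frac{\alpha_{ij}-\alpha_{ii}}{e^T(z^j-z^i)}$$

over pairs with $z^i\in N$ and positive denominator. Here $\alpha_{ij}$ is the weighted Tchebycheff distance from $z^j$ to $z^*$ under the weights associated with $z^i$. This value can be too large.

**Example 4.1.** Let $Z$ be the triangle with vertices $z^1=(0,0,0)$, $z^2=(4,4,-5)$ and $z^3=(4,-5,4)$. It lies in the plane $z_1+4z_2+4z_3=0$, so $N=Z$. For any $\epsilon>0$, the weights of $z^1$ are $(\frac13,\frac13,\frac13)$. The only admissible pairs are $(1,2)$ and $(1,3)$, each with ratio $(5/3)/3$. The formula therefore gives $\rho=5/18$.

Now move from $z^1$ to the midpoint $(4,-\frac12,-\frac12)$ of the opposite edge. By (2.3), $F_\lambda$ changes by at most $\frac12-3\rho=-\frac13$. Thus $z^1\in N$ is a minimizer for no $\lambda$.

In the next two theorems, $f(x)=Cx$ and $S$ is a bounded set given by $Ax\lesseqqgtr b$ and $l\le x\le u$, with $A$ and $C$ as in Lemma 3.1(a).

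**Theorem 4.2.** *If all variables are continuous, then all conclusions of Theorem 3.5 hold, for arbitrary real $b$, $l$ and $u$.*

**Proof.** Let $C\bar x\in N$, and let $K$ be the cone of feasible directions at $\bar x$. It is defined by sign conditions on components of $h$ and $Ah$, so it is a rational polyhedral cone. No $h\in K$ has $Ch\ge0$ and $Ch\ne0$.

For integer $h\in K$, form the family of Lemma 3.1(a) for the move from $0$ to $h$. A subfamily with sum $(0,c)$ gives an $h'$ with $Ch'=c$. Componentwise, $h'$ lies between $0$ and $h$, and $Ah'$ lies between $0$ and $Ah$. Hence $h'\in K$, and the subfamily is not improving. By Lemma 3.4(a),

$$(Ch)_i\le\tau\,e^T(Ch)^-.$$

This inequality is positively homogeneous and continuous in $h$, so it holds on all of $K$. Since $x-\bar x\in K$ for every $x\in S$, we obtain (2.5), and Lemma 2.6 applies. ∎

When only some variables are integer, there may be no exact $\rho$ at all (Theorem 5.2(b)). The error, however, does not grow with the problem.

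**Theorem 4.3.** *Let any subset of the variables be integer, and let $l$ and $u$ be integer vectors. Put $T=2k^2(r+1)\tau$, and let $0<\rho\le\mu/(2T)$. For each $\bar z\in N$, every minimizer $\hat z$ of $F_{\bar\lambda}$ is nondominated and satisfies*

$$\hat z\ge\bar z-\frac{2T\rho}{\mu}\,e .$$

*If $\epsilon\ge R$, the error in each objective is at most $8k^3(r+1)\tau\rho$.*

**Proof.** Adding nonnegative continuous slack variables, we may assume $Ax=b$. Every $z\in Z$ has an inverse image with at most $r+1$ noninteger components. Indeed, fix the integer variables of any inverse image, and take a vertex of the polytope defined by the bounds and the $r+1$ equations $Ax=b$, $Cx=z$.

Choose such inverse images $\bar x$ of $\bar z$ and $\hat x$ of $\hat z$, and put $d=\hat z-\bar z$. Write $\hat x-\bar x=h'+h''$, where $h'$ is obtained by rounding toward zero. Then $h''$ has at most $s=2(r+1)$ nonzero components. They all belong to continuous variables and are less than 1 in absolute value. Moreover, $Ah''=-Ah'$ is an integer vector.

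Let $A_j$ and $C_j$ denote columns. Take $|h'_j|$ copies of $\operatorname{sign}(h_j')(A_j,C_j)$ for each $j$, together with the vector $(Ah'',\lfloor Ch''\rfloor)$, whose entries have absolute value at most $s\Delta$. This family has sum $(0,\lfloor d\rfloor)$.

A subfamily with sum $(0,c)$ defines a point $x'$, obtained from $\bar x$ by taking the selected unit steps and adding $h''$ if the last vector is selected. This point lies between $\bar x$ and $\hat x$, is feasible, and satisfies $Cx'\ge\bar z+c$. Hence no subfamily is improving, and Lemma 3.4(b) gives

$$\lfloor d_i\rfloor\le4(r+1)\tau\sum_j\lceil d_j^-\rceil .$$

Let $d$ have $p$ positive and $q$ negative components, and write $L=L(d)$. Since $pq\le k^2/4$,

$$e^Td\le p\big(1+4(r+1)\tau q(L+1)\big)\le\big(k+k^2(r+1)\tau\big)(L+1)\le T(L+1).$$

As $\hat z$ is a minimizer, (2.4) yields $\mu L\le\rho T(L+1)\le\frac12\mu L+\rho T$. Thus $L\le2T\rho/\mu$. The last assertion follows from $\mu\ge1/(2k)$. ∎

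## 5. The largest admissible parameter

The following lemma is a version of the construction in [1, 8] in which every equation gains a further factor $\Delta-1$.

**Lemma 5.1.** *Let $r\ge1$ and $\Delta\ge2$. There are an integer matrix $M$ with rows $0,\dots,r$ and $r$ columns, and an integer vector $w=(w_0,\dots,w_r)\ge0$, such that*

(a) *the entries of $M$ have absolute value at most $\Delta$;*

(b) *$\{Mx\mid x\in\mathbb Z^r\}=\{v\in\mathbb Z^{r+1}\mid w^Tv=0\}$;*

(c) *$w_r=1$, and $\theta=\max_{\xi<r}w_\xi$ satisfies $\theta\ge\max\{2,(\Delta\sqrt r/8)^r\}$.*

**Proof.** Identify each of $0,\dots,r-1$ with the set of positions of the ones in its binary expansion. Then $\gamma\subseteq\beta$ implies $\gamma\le\beta$. For $0\le\beta<r$, define linear forms in $w_0,\dots,w_{r-1}$ by

$$\varphi_\beta=\sum_{\xi\supseteq\beta}w_\xi,\qquad\chi_\beta=\sum_{\xi}(-1)^{|\beta\cap\xi|}w_\xi .$$

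The map from $(w_\xi)$ to $(\varphi_\beta)$ is triangular with unit diagonal. Expanding $(1-2)^{|\beta\cap\xi|}$ gives

$$\chi_\beta=\sum_{\gamma\subseteq\beta}(-2)^{|\gamma|}\varphi_\gamma .$$

For signs $\eta_\beta=\pm1$ to be chosen, consider the $r$ equations

$$\varphi_0-\Delta w_r=0,\qquad\varphi_\beta-\eta_\beta(\Delta-1)\chi_{\beta-1}=0\quad(1\le\beta<r).$$

Let the columns of $M$ be their coefficient vectors with respect to $w$. Then (a) holds.

In the variables $\varphi_\beta$, the system is triangular with unit diagonal. Hence rows $0,\dots,r-1$ of $M$ form a unimodular matrix, and $w_r=1$ determines an integer solution $w$. Given an integer $v$ with $w^Tv=0$, some integer $x$ makes $Mx$ agree with $v$ in these rows. It then agrees in row $r$ as well, because $w^TM=0$ and $w_r=1$. This proves (b).

We have $\chi_0=\Delta$. For $\beta\ge1$, the value $\chi_\beta$ equals $(-2)^{|\beta|}\eta_\beta(\Delta-1)\chi_{\beta-1}$ plus a number determined by the earlier signs. Choose $\eta_\beta$ so that these two terms do not have opposite signs. Then $|\chi_\beta|\ge2^{|\beta|}(\Delta-1)|\chi_{\beta-1}|$. With $E=\sum_{\beta<r}|\beta|$, it follows that

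$$\max_{\xi<r}|w_\xi|\ge\frac{|\chi_{r-1}|}{r}\ge\frac{\Delta(\Delta-1)^{r-1}2^E}{r}.$$

Since $E\ge r-1$, the right side is at least 2. The binary digit of value $2^a$ is a one in at least $(r-2^a)/2$ of the numbers $0,\dots,r-1$. Summing over $0\le a\le\lfloor\log_2r\rfloor$ gives $E\ge\frac r2\log_2r-r$. So the right side is also at least

$$(\Delta/2)^r\,(\sqrt r/2)^r\,2^{-r}=(\Delta\sqrt r/8)^r .$$

Finally, wherever $w_\xi<0$, change the sign of $w_\xi$ and of row $\xi$. ∎

**Theorem 5.2.** *Let $k\ge2$, $m\ge0$ and $\Delta\ge2$, and let $\theta$ be as in Lemma 5.1. The following programs exist, each with $k$ linear objectives, $m$ inequality constraints besides integer variable bounds, and integer coefficients of absolute value at most $\Delta$.*

(a) *A 0–1 program, and a linear program, with a nondominated vector that minimizes $F_\lambda$ for no $\lambda\in\bar\Lambda$ and no $\epsilon$ when $\rho>1/(\theta-1)$. This includes every $\rho>2\,(8/(\Delta\sqrt r))^r$.*

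(b) *A mixed-integer program in which, for every $\rho>0$, some $\bar z\in N$ has the following property. For all $\lambda$ and $\epsilon$, every minimizer of $F_\lambda$ falls short of $\bar z$ in some objective by at least $\frac12\min\{1,\rho(\theta-1)\}$.*

**Proof.** Take row $r$ of $M$ as objective 1 and a row $a$ with $w_a=\theta$ as objective 2. Of the other $r-1$ rows, let $k-2$ be further objectives and let $m$ form $A$. Replace by zero any objective row whose component of $w$ is zero, and call the resulting objective matrix $C$. Since $w\ge0$ and $w^TM=0$,

$$Ax\ge0\ \text{ and }\ Cx\ge0\quad\Longrightarrow\quad Cx=0 .$$

By Lemma 5.1(b), some integer $x^*$ has $Mx^*=\theta e_r-e_a$. Thus $Ax^*=0$ and $Cx^*=(\theta,-1,0,\dots,0)$. Impose the constraints $Ax\ge0$ and $|x_j|\le\|x^*\|_\infty$.

(a) Whether $x$ is integer or continuous, $0\in N$. By (2.3),

$$F_\lambda(Cx^*)-F_\lambda(0)\le1-\rho(\theta-1)<0 .$$

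The second assertion follows from $1/(\theta-1)\le2/\theta$. Writing each integer variable as a difference of two sums of binary variables gives a 0–1 program with the same $Z$.

(b) Let $x$ be integer. Add a continuous variable $y\in[0,1]$ that contributes $z(y)=(-y,y,0,\dots,0)$ to the objectives. Put $t=\frac12\min\{1,\rho(\theta-1)\}$ and $\bar z=z(t)$.

Suppose a feasible $z=Cx+z(y)$ exceeds $\bar z-te$ in every component. Then every component of $Cx$ exceeds $-1$. By integrality $Cx\ge0$, and so $Cx=0$. Hence $z=z(y)$ with $y<2t$. No $z(y)$ dominates another, so this shows first that $\bar z\in N$.

Next, $(x^*,1)$ is feasible, with criterion vector $z'=(\theta-1,0,\dots,0)$. For $y<2t$, (2.3) gives

$$F_\lambda(z')-F_\lambda(z(y))\le y-\rho(\theta-1)<0 .$$

Therefore no minimizer exceeds $\bar z-te$ in every component. ∎

Let $\rho^*(k,m,\Delta)$ be the supremum of the values $\rho$ that are exact for every integer linear program in Lemma 3.1(a) and every offset $\epsilon\ge R$.

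**Corollary 5.3.** *For all $k\ge2$, $m\ge0$ and $\Delta\ge2$,*

$$\frac2{k^3\tau_1}\le\rho^*\le2\Big(\frac8{\Delta\sqrt r}\Big)^r .$$

*Thus $\rho^*=\Theta(\Delta^{-(m+k-1)})$ for fixed $k$ and $m$. With* (S2),

$$\tfrac1{16}\,\Delta\sqrt r\ \le\ (\rho^*)^{-1/r}\ \le\ 8\kappa\,\Delta\sqrt r .$$

*The same bounds hold for the class of linear programs in Theorem 4.2.*

**Proof.** Combine Theorems 3.5, 4.2 and 5.2(a). For the last display, use $k\le r+1\le2^r$ and $\tau_2\le(\kappa\Delta\sqrt r)^r$. ∎

The dependence on the offset in Theorem 3.5 cannot simply be dropped.

**Example 5.4.** Take $n\ge3$ binary variables, each with objective coefficients $(2,-1)$, and no constraints. Then $N$ consists of $z^t=(2t,-t)$ for $0\le t\le n$, and $R=2n$. Suppose $z^{n-1}$ is the unique minimizer for some $\lambda$. Comparison with $z^n$ gives $\lambda_2>\rho$. Comparison with $z^{n-2}$ then gives $\lambda_1(\epsilon+4)>\lambda_2(\epsilon+n-2)$. Hence

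$$\rho<\frac{\epsilon+4}{\epsilon+n-2}.$$

For $\epsilon\ge1$, this is of the order $\epsilon/(\epsilon+R)$.

## 6. Numerical illustration

Consider 0–1 knapsack problems with two objectives, in which all weights and profits are integers between 0 and 10. Here $k=2$, $m=1$, $r=2$ and $\tau_1=210$. With $\epsilon\ge R$, Theorem 3.5 shows that $\rho=1/840$ is exact for any number of items and any capacity. The estimate based on the range gives $1/(4R)$ instead. Table 1 compares the two.

**Table 1.** Guaranteed exact values of $\rho$

| $R$ | From the range | From Theorem 3.5 |
|---|---|---|
| $10^3$ | $2.5\times10^{-4}$ | $1.19\times10^{-3}$ |
| $10^5$ | $2.5\times10^{-6}$ | $1.19\times10^{-3}$ |
| $10^7$ | $2.5\times10^{-8}$ | $1.19\times10^{-3}$ |

For a bound in the other direction, take capacity 90, ten items of weight 9 with profits $(0,1)$, and nine items of weight 10 with profits $(10,1)$. The only way to pack ten items is to take the light ones, so $(0,10)$ is nondominated. The heavy items give $(90,9)$. By (2.3), the vector $(0,10)$ is lost when $\rho>1/89$. The best value for the whole class therefore lies between $1/840$ and $1/89$.

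## 7. Concluding remarks

For integer and linear programs with integer coefficients, the augmentation parameter can be chosen from $k$, $m$ and $\Delta$ alone, once the ideal vector is offset by the range or the modified metric is used. The gain over estimates based on the range is greatest when there are many variables, or large bounds, and few constraints. When $m$ is large, the exponential dependence on $m$ is unavoidable in general, although structure can remove it, as in Lemma 3.1(c). For mixed-integer programs, exactness can fail for every $\rho>0$, and Theorem 4.3 bounds what is lost. The absolute constants in Corollary 5.3 have not been optimized.
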